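# Sharp turnpike estimates for energy-optimal control of sampled-data port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state transitions with minimal energy supply for nonlinear port-Hamiltonian (pH) systems driven through a zero-order hold. For the difference and differential representation, Sarkar, Singh, Schaller and Worthmann proved a sum turnpike property: the squared distances of the optimal states to the conservative manifold have a sum that is bounded in the horizon $N$. We determine how far this extends to the exact sampled-data model. We assume a compact input set, bounded optimal trajectories, a linear error bound for the manifold, and a transition through a lossless steady state. Then the property holds for all systems of a Denjoy–Carleman class if and only if the class is quasianalytic. In particular, it holds for analytic systems and can fail for smooth ones. For Hölder regularity $s\ge2$, the worst-case growth of the sum is exactly $N^{1/(2s+1)}$, and the best power in the strict dissipation inequality is $2+1/s$, whatever the storage function. The lower bounds hold for all step sizes in $(0,1]$ and use single-input systems with quadratic Hamiltonian and constant dissipation and input matrices.

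## 1. Introduction

The energy supplied to a pH system is either stored or dissipated. A state transition with minimal supply is therefore one with minimal dissipation, and on long horizons it stays near the set where nothing is dissipated. This was made precise for linear systems in [1] and for nonlinear systems in [2]. The underlying property is strict dissipativity, which is closely tied to turnpike behavior and to the analysis of predictive control [3].

Sarkar, Singh, Schaller and Worthmann [4] asked which discrete-time models retain this structure. They exhibited an obstruction for the implicit midpoint rule. For the difference and differential representation (DDR), they proved strict dissipativity with a quadratic rate and a sum turnpike property [4, Theorems 9 and 15]. The DDR only approximates the plant, so one would like the same theorems for the exact sampled-data model. An extension to exact discretizations is suggested without proof in [4, Remark 10].

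Known results on sampling do not settle this. A zero-order hold with averaged output preserves the energy balance [5], as do various integrators [6, 7], but the balance alone does not locate the sampled states. General dissipation inequalities survive fast sampling up to an additive error [8], which accumulates linearly in the horizon.

In this work, we show that the answer depends on the regularity of the system. We use the true supplied energy as the cost and a compact input set. Under compactness, error-bound and reachability hypotheses modelled on those of [4] (Assumption 2), we obtain the following.

| Regularity | Power in the strict dissipation inequality | Worst case of $\sum_{k<N}\operatorname{dist}^2(x_k^*,\mathcal M)$ |
|---|---|---|
| Hölder, $s\ge2$ | $2+1/s$ and no smaller power | order $N^{1/(2s+1)}$ |
| $C^\infty$ | every $p>2$, but not $2$ | $N^{o(1)}$, and every such rate is reached |
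| non-quasianalytic class | every $p>2$, but not $2$ | unbounded |
| quasianalytic class, e.g. analytic | $2$ | bounded |

The main contribution is the lower bound. We construct systems whose optimal controls concentrate the dissipation in narrow pulses and align these pulses with the sampling instants. No resonance with a particular step size is needed.

The upper bounds rest on Markov-type inequalities. For analytic families, uniform inequalities of this kind are classical [9]. For quasianalytic functions, the constants in [10, 11] depend on a lower bound for the size of the function, which is unavailable near the turnpike. We obtain uniformity from the results of [12, 13].

Section 2 states the problem. The lower bounds are proved in Section 3 and the matching upper bounds in Section 4. Section 5 examines the constants in two examples, and Section 6 concludes.

**Notation:** Write $s>0$ as $s=r+\beta$ with $r\in\mathbb N_0$ and $\beta\in(0,1]$. Then $\mathrm{Lip}^s$ denotes the $C^r$ maps whose derivatives of order $r$ are locally $\beta$-Hölder continuous. We set $p_s:=2+1/s$. The $i$-th unit vector is $e_i$.

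## 2. Preliminaries and problem description

Consider the pH system

$$\dot x=f(x,u):=(J(x)-R(x))\nabla H(x)+B(x)u,\qquad y=B(x)^\top\nabla H(x)\tag{1}$$

on $\mathbb R^n$, with $J=-J^\top$, $R=R^\top\ge0$, $H\ge0$ and inputs in a compact set $\mathbb U\subset\mathbb R^m$. Put

$$g(x):=R(x)^{1/2}\nabla H(x),\qquad \mathcal M:=\{x\mid g(x)=0\}.$$

Let $\varphi(t;x,u)$ be the solution for a constant input $u\in\mathbb U$, assumed to exist for $t\in[0,1]$. For a step size $h\in(0,1]$, the energy supplied in one step is

$$\ell_h(x,u):=\int_0^h u^\top y\,dt=H(\varphi(h;x,u))-H(x)+D_h(x,u),\qquad D_h(x,u):=\int_0^h\|g(\varphi(t;x,u))\|^2dt.\tag{2}$$

Given $x^a,x^b\in\mathbb R^n$, the sampled-data optimal control problem is

$$\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{k=0}^{N-1}\ell_h(x_k,u_k)\quad\text{s.t.}\quad x_{k+1}=\varphi(h;x_k,u_k),\quad x_0=x^a,\quad x_N=x^b.\tag{SD-OCP}$$

By (2), it amounts to minimizing the total dissipation $\mathcal D:=\sum_kD_h(x_k,u_k)$. Every state from which a lossless step is possible lies in $\mathcal M$. Lower bounds on the distance to $\mathcal M$ thus apply to any set of such states.

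**Definition 1.** Let $p>0$. The problem (SD-OCP) is *strictly dissipative with power $p$* if there are $S:\mathbb R^n\to[0,\infty)$ and $\kappa>0$ such that

$$S(x^*_{k+1})-S(x^*_k)\le\ell_h(x^*_k,u^*_k)-\kappa\operatorname{dist}^p(x^*_k,\mathcal M)\tag{3}$$

along all optimal solutions for all horizons. It has the *sum turnpike property with power $p$* if

$$\Sigma_p(x^*):=\sum_{k=0}^{N-1}\operatorname{dist}^p(x_k^*,\mathcal M)$$

is bounded over all horizons and all optimal solutions.

The results of [4] give both properties for the DDR with $p=2$. We use the following counterpart of the hypotheses in [4], for fixed $x^a$, $x^b$ and $h$.

**Assumption 2.**

1. A compact set $K$ contains all optimal state sequences for all horizons.
2. There is $c>0$ with $c\operatorname{dist}(x,\mathcal M)\le\|g(x)\|$ on $K$.
3. There is $(\bar x,\bar u)\in\mathcal M\times\mathbb U$ with $f(\bar x,\bar u)=0$ such that the sampled system can be steered from $x^a$ to $\bar x$ and from $\bar x$ to $x^b$.

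In [2, 4], the error bound in item 2 is derived from a constant-rank condition.

We next recall the smoothness classes, following [14, Section 2]. Let $1=W_0\le W_1\le\dots$ be log-convex with $\sup_{k\ge1}(W_{k+1}/W_k)^{1/k}<\infty$. The *Denjoy–Carleman class* $C^W$ consists of the smooth maps $F$ that satisfy

$$\|\partial^\nu F\|\le C^{|\nu|+1}|\nu|!\,W_{|\nu|}\quad\text{for all multi-indices }\nu$$

on each compact set, for some $C$ depending on the set. It contains the analytic maps and is closed under products, derivatives and composition. Local flows of $C^W$ vector fields are jointly $C^W$ in time and initial value.

The class is *quasianalytic* if $\sum_kW_k/((k+1)W_{k+1})=\infty$. The analytic class, $W_k=1$, is quasianalytic. The Gevrey classes, $W_k=(k!)^\delta$ with $\delta>0$, are not.

We call (1) *of class $C^W$* or *$C^\infty$* if $f$ and $g$ are. For $s\ge2$, it has *Hölder regularity $s$* if $g\in\mathrm{Lip}^s$ and $f\in\mathrm{Lip}^{s-1}$. For instance, $s=2$ covers a locally Lipschitz $f$ together with the assumption $g\in C^2$ of [2].

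**Problem 1.** For each regularity class, find the powers $p$ for which Assumption 2 implies the properties in Definition 1.

## 3. Loss of the sum turnpike under exact sampling

In this section, we construct the counterexamples. The state is $x=(v,\lambda,z,w)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^2$, and

$$H(x)=\tfrac12\|x\|^2,\qquad B=e_1,\qquad R=e_3e_3^\top,\qquad\mathbb U=[-1,1].\tag{4}$$

Hence $\mathcal M=\{z=0\}$ and $\|g(x)\|=\operatorname{dist}(x,\mathcal M)=|z|$. For $w\ne0$, we replace $w$ by the coordinates $\theta\in\mathbb R/16\mathbb Z$ and $E$, where

$$w=\|w\|\big(\cos\tfrac{\pi\theta}8,\sin\tfrac{\pi\theta}8\big),\qquad E=\tfrac12(\lambda^2+z^2+\|w\|^2).$$

The task will be to lower the internal energy $E$. When the phase $\theta$ passes through zero, $z$ performs a pulse whose width is set by $\lambda$. Narrower pulses return a larger share of the released energy through the port, so long horizons favor many narrow pulses. A further term rewards switching the input at the center of each pulse. Since the input can switch only at sampling instants, the samples fall on the peaks.

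Fix an even smooth function $\chi:\mathbb R\to[0,1]$ with support in $[-1,1]$ and $\chi=1$ on $[-\frac12,\frac12]$. For a small $\varepsilon>0$ and amplitudes $0<A_j\le\varepsilon2^{-j}$, let

$$Z(\theta,\lambda):=\sum_{j\ge1}A_jZ_j(\theta,\lambda),\qquad Z_j(\theta,\lambda):=\chi(2^j\theta)\,\chi(2^{j+2}\lambda-3).\tag{5}$$

The function $Z_j$ vanishes unless $2^{-j-1}<\lambda<2^{-j}$, so $0\le Z\le\varepsilon$. The amplitudes are chosen in the proof of Theorem 6, always such that $Z\in\mathrm{Lip}^2$. Define further

$$\rho(v):=\chi(v-\tfrac32),\qquad q(v):=1-\chi(v/4),\qquad b(\theta):=1-\chi(\theta),$$

$$G(\theta):=\varepsilon\theta\chi(2\theta),\qquad\tau(\theta):=c_0\chi(2\theta),\qquad\Gamma(\theta):=\int_{-8}^\theta(|G|-\tau),$$

where $c_0$ is determined by $\int\tau=\int|G|$. Functions of $\theta$ are defined on $[-8,8]$ and extended periodically. We call $\{|\theta|\le\frac12\}$ the *window*. The functions $Z,G,\tau,\Gamma$ vanish outside the window, and $b$ vanishes inside it.

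The dynamics are

$$\dot v=u+\psi,\qquad\dot\theta=v^2,\qquad\dot\lambda=b(\theta)(1-\lambda^2)v,\qquad\dot z=v^2\,\partial_\theta Z(\theta,\lambda),\qquad\dot E=-z^2-v\psi,\tag{6}$$

where

$$\psi:=\frac{\frac13v^4G'(\theta)-v\tau(\theta)-vq(v)+(1-\lambda)z^2\rho(v)/v}{1-vG(\theta)}.$$

The quotient $\rho(v)/v$ is smooth because $\rho(v)=0$ for $v\le\frac12$. We fix $\varepsilon\le\frac1{16}$, depending only on $\chi$, so small that $|vG|\le\frac12$ for $|v|\le9$ and

$$|\psi+vq(v)|\le\tfrac12,\qquad\big|\tfrac13v^3G+\Gamma\big|\le\tfrac12\qquad\text{for }|v|\le4,\ |\lambda|\le1,\ |z|\le\varepsilon.\tag{7}$$

To put (6) into the form (1), let $f_0$ be its drift in the coordinates $x$, defined for $|v|<9$ and $w\neq0$. Since $H=\frac12v^2+E$, we have $x^\top f_0=-z^2$. Thus $f_1:=f_0+ze_3$ is orthogonal to $x$. Set

$$J(x):=\chi(v/8)\,\big(1-\chi(\|w\|^2)\big)\,\frac{f_1x^\top-xf_1^\top}{\|x\|^2},\tag{8}$$

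extended by zero to $\mathbb R^5$. Then $J$ is skew-symmetric, and (1) coincides with (6) on $\{|v|\le4,\ \|w\|\ge1\}$. Solutions exist for all positive times, since $\dot H\le\|x\|$ gives $\|x(t)\|\le\|x(0)\|+t$.

Both boundary values have $(v,\theta,\lambda,z)=(0,8,0,0)$, with $E=6$ at $x^a$ and $E=4$ at $x^b$. They are steady states in $\mathcal M$ for $u=0$.

We first derive a modified energy balance for the $C^1$ function

$$V:=E+\tfrac13v^3G(\theta)+\Gamma(\theta).$$

**Lemma 3.** *Consider a solution starting at $x^a$ with inputs in $\mathbb U$. Up to the first time at which $\|w\|=1$, it satisfies (6), $|v|<4$, $|\lambda|<1$, $z=Z(\theta,\lambda)$ and*

$$\dot V=-2z^2+\Pi,\qquad\Pi:=\big(1-(1-\lambda)\rho(v)\big)z^2+v^2\big(|G|+Gu\big)+v^2q(v).\tag{9}$$

*The three terms of $\Pi$ are nonnegative, and the first is at least $\lambda z^2\ge0$. When $\|w\|$ first equals $1$, we have $V\le2$. In particular, every transition from $x^a$ to $x^b$ with $\mathcal D<2$ has $\|w\|>1$ throughout and satisfies*

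$$\int\Pi\,dt=2(\mathcal D-1).\tag{10}$$

*Proof.* At $v=\pm4$ we have $q(v)=1$, so $\dot v$ points inwards by (7). The factor $1-\lambda^2$ keeps $|\lambda|<1$. As $b\,\partial_\lambda Z=0$, the difference $z-Z(\theta,\lambda)$ is constant and hence zero. Next,

$$\dot V=-z^2-v\psi\,(1-vG)+v^2(|G|+Gu)+\tfrac13v^5G'-v^2\tau,$$

and inserting $\psi$ gives (9). The sign statements follow from $|u|\le1$, $0\le\rho\le1$, and the fact that $z=0$ for $\lambda\le0$.

If $\|w\|=1$, then $E\le\frac32$, so $V\le2$ by (7). Since $V(x^a)=6$, reaching this set requires $\int z^2dt\ge2$. Finally, integrating (9) and using $V(x^b)=4$ yields (10). ∎

Thus $\mathcal D\ge1$ for every transition. The next lemma shows that approaching this value forces a large sampled sum.

**Lemma 4.** *Let $0<\eta\le\frac18$. Every feasible solution of (SD-OCP) with $\mathcal D\le1+\eta/2$ satisfies*

$$\sum_{k=0}^{N-1}z_k^2\ge\frac1{128\,\eta}.$$

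*Proof.* By (10), $\int\Pi\,dt\le\eta$. The lifted phase $\theta$ is nondecreasing, and it starts and ends outside the window. The trajectory therefore makes finitely many complete passages through the window, during time intervals $I_i$. Outside these intervals $z=0$, and on each of them $\lambda$ is constant.

Discard the passages on which $z$ vanishes identically. For each remaining passage, there are $\delta_i\in\{2^{-j}\mid j\ge1\}$ and $0<a_i\le\varepsilon\delta_i$ with

$$\delta_i/2<\lambda<\delta_i,\qquad z=a_i\chi(\theta/\delta_i)\qquad\text{on }I_i.$$

Call $\{|\theta|\le\delta_i/2\}$ the *core* of the passage. There, $z=a_i$ and $G=\varepsilon\theta$. Since $\dot\theta=v^2$,

$$d_i:=\int_{I_i\cap\{v>1/2\}}z^2\,dt\le4\int a_i^2\chi(\theta/\delta_i)^2\,d\theta\le8\delta_ia_i^2.\tag{11}$$

We bound three parts of the dissipation.

(a) *Times with $v\le\frac12$.* Here $\rho(v)=0$ and $\Pi\ge z^2$. Hence $\sum_id_i\ge\mathcal D-\eta\ge1-\eta$.

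(b) *Passages with $\delta_i>8\eta$.* From $\Pi\ge\lambda z^2$ we get $\sum_i\delta_id_i\le2\eta$. These passages therefore contribute at most $\frac14$ to $\sum_id_i$.

(c) *Passages with no sampling instant in the core.* The input is constant while the core is crossed. Using $\varepsilon\le\frac1{16}$, $\delta_i\le\frac12$ and (11), we find

$$\int_{I_i}\Pi\,dt\ge\varepsilon\int_{-\delta_i/2}^{\delta_i/2}(|\theta|+u\theta)\,d\theta=\frac{\varepsilon\delta_i^2}4\ge8\varepsilon^2\delta_i^3\ge d_i.$$

These passages contribute at most $\eta$.

The passages not covered by (b) or (c) thus satisfy $\sum d_i\ge1-2\eta-\frac14\ge\frac12$. Each of them contains its own sampling instant $k<N$ with

$$z_k^2=a_i^2\ge\frac{d_i}{8\delta_i}\ge\frac{d_i}{64\eta}.$$

Summation proves the claim. ∎

It remains to show that sampled inputs can bring $\mathcal D$ close to $1$ while meeting the terminal constraint exactly.

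**Lemma 5.** *For each $h\in(0,1]$ there is $C_h>0$ such that, for all $j\ge1$ and $N\ge C_h2^j/A_j^2$, the problem (SD-OCP) has a feasible solution with $\mathcal D\le1+2^{-j}$.*

*Proof.* With $z=Z(\theta,\lambda)$, the equations for $(v,\theta,\lambda)$ in (6) are closed. Put $\mu:=\operatorname{artanh}\lambda$, so that $\dot\mu=b(\theta)v$. For $\lambda_*\in[2^{-j-1},2^{-j}]$, we build a *lap* from $(v,\theta,\mu)=(0,-8,0)$ to $(0,8,0)$.

*Step 1: crossing the window.* Place the state $(v,\theta,\lambda)=(2,0,\lambda_*)$ at a sampling instant and apply $u=-1$. By (7), $-\frac32\le\dot v\le-\frac12$ as long as $1\le v\le2$. Hence $\theta=\frac12$ is reached within time $\frac12$, with $v\in[\frac54,2]$.

Outside the window, $\dot v=u$ for $|v|\le2$. Keep $u=-1$ until the next sampling instant, at which $v\in[\frac14,2]$. Then bring $v$ to zero by a constant input over $\lceil2/h\rceil$ steps. This takes a time in $[2,3]$, so the input is admissible. The resulting rest point $(0,\theta_+,\mu_+)$ satisfies

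$$1<\tfrac12+\tfrac13\big(\tfrac54\big)^3\le\theta_+\le\tfrac12+\tfrac73+4<7,\qquad|\mu_+|\le9.$$

The same argument backwards in time, starting with $u=+1$, gives a rest point $(0,\theta_-,\mu_-)$ with $-7<\theta_-<-1$ and $|\mu_-|\le9$ from which $(2,0,\lambda_*)$ is reached.

*Step 2: joining the rest points.* For $1\le|\theta|\le8$ and $|v|\le2$, the dynamics are $\dot v=u$, $\dot\theta=v^2$, $\dot\mu=v$. From rest, the two-step input $(\xi,-\xi)$ returns to rest, adding $\xi h^2$ to $\mu$ and $\frac23\xi^2h^3$ to $\theta$. Apply it $l$ times with $\xi=\xi_1+\xi_2$ and $l$ times with $\xi=\xi_1-\xi_2$. The increments are

$$\Delta\mu=2lh^2\xi_1,\qquad\Delta\theta=\tfrac43lh^3(\xi_1^2+\xi_2^2).$$

Given $\Delta\theta\in[1,7]$ and $|\Delta\mu|\le9$, these equations make $\xi_1=O(1/l)$ and $\xi_1^2+\xi_2^2$ of exact order $1/l$. For a large $l$ depending only on $h$, they thus have a real solution with $|\xi_1|+|\xi_2|\le1$. This joins $(0,-8,0)$ to $(0,\theta_-,\mu_-)$ and $(0,\theta_+,\mu_+)$ to $(0,8,0)$. The number of steps in the completed lap is bounded in terms of $h$ alone.

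*Step 3: matching the energy.* On the lap, $q(v)=0$. In the window, $\rho(v)=1$ and $Gu=-|G|$. Hence $\Pi=\lambda_*z^2$, and one lap lowers $V$ by $(2-\lambda_*)d(\lambda_*)$, where

$$d(\lambda_*):=\int_{-1/2}^{1/2}\frac{Z(\theta,\lambda_*)^2}{v^2}\,d\theta$$

is its dissipation. The function $d$ is continuous, by continuous dependence of $v$ on $\lambda_*$. Moreover,

$$d(2^{-j})=0,\qquad d(3\cdot2^{-j-2})\ge2^{-j}A_j^2/4.$$

Let $L:=\lceil8\cdot2^j/A_j^2\rceil$. The intermediate value theorem gives $\lambda_*$ with $L(2-\lambda_*)d(\lambda_*)=2$. Over $L$ laps, $V$ decreases monotonically from $6$ to $4$. By Lemma 3, $\|w\|>1$ throughout, and the trajectory ends in $x^b$. Its dissipation is $2/(2-\lambda_*)\le1+2^{-j}$. For the remaining steps, it rests at $x^b$. ∎

We can now prove the main result.

**Theorem 6.** *In each of the following cases, there are a pH system on $\mathbb R^5$ with the data (4) and boundary values $x^a,x^b$ with these properties. For every $h\in(0,1]$, Assumption 2 holds, optimal solutions exist for all large $N$, and all of them obey the stated bound.*

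1. *Given $s\ge2$, the system has Hölder regularity $s$, and $\Sigma_p(x^*)\ge c_{h,p}N^{1-p/p_s}$ with $c_{h,p}>0$ for $2\le p<p_s$.*
2. *Given $\gamma:\mathbb N\to[1,\infty)$ with $\log\gamma(N)/\log N\to0$, the system is of class $C^\infty$, and $\Sigma_2(x^*)\ge\gamma(N)$.*
3. *Given a non-quasianalytic class $C^W$, the system is of class $C^W$, and $\Sigma_2(x^*)\to\infty$ as $N\to\infty$.*

*No storage function makes (SD-OCP) strictly dissipative with a power $p<p_s$ in case 1, or with power $2$ in cases 2 and 3.*

*Proof.* We use the system (4), (8). The feasible input sequences form a compact set, which is nonempty for large $N$ by Lemma 5. Hence minimizers exist. Lemmas 4 and 5 with $\eta=2^{1-j}$ show that every optimal solution satisfies

$$\Sigma_2(x^*)\ge2^{j-8}\qquad\text{whenever }j\ge4\text{ and }N\ge C_h2^j/A_j^2.\tag{12}$$

For these $N$, Lemma 3 gives $|v|\le4$ and $V\le6+\frac18$, which bounds $\|x\|$. The finitely many smaller horizons are covered by $\|x(t)\|\le\|x^a\|+t$. This is item 1 of Assumption 2. Item 2 holds with $c=1$, and item 3 with $(\bar x,\bar u)=(x^b,0)$.

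The matrix $J$ is built from analytic functions, $\chi$, $\chi'$ and $\partial_\theta Z$, and $g$ is linear. It therefore suffices to choose $\chi$ and $A_j$ such that $\chi$ and $Z$ have the required regularity.

*Case 1.* Let $A_j=\varepsilon2^{-js}$ and $s=r+\beta$. The derivatives of $A_jZ_j$ of order $i$ are $O(2^{j(i-s)})$, so $Z\in C^r$. The bounds for $i=r$ and $i=r+1$ show that the derivatives of order $r$ are $\beta$-Hölder uniformly in $j$. At any two points, at most two summands contribute. Hence $Z\in\mathrm{Lip}^s$.

The largest $j$ permitted in (12) gives $\Sigma_2(x^*)\ge c_hN^{1/(2s+1)}$ with $c_h>0$. For $p\ge2$, Hölder's inequality yields

$$\Sigma_p(x^*)\ge N^{1-p/2}\,\Sigma_2(x^*)^{p/2}\ge c_h^{p/2}N^{1-p/p_s}.$$

*Case 2.* Put $\tilde\gamma(N):=2^9\max\{\gamma(N),\log N\}$ and $N_j:=\min\{N\mid\tilde\gamma(N)\ge2^j\}$. Then $N_j$ grows faster than every power of $2^j$. With $A_j:=\varepsilon2^{-j}N_j^{-1/3}$, the series (5) converges uniformly with all derivatives, and $2^j/A_j^2=o(N_j)$. For large $N$, take $j=\lfloor\log_2\tilde\gamma(N)\rfloor$. Then $N\ge N_j$, so (12) applies and gives $\Sigma_2(x^*)\ge\gamma(N)$.

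*Case 3.* We use the cutoff construction from the proof of [14, Lemma 3.6]. In a non-quasianalytic class, it provides $\chi$ with

$$\sup_k\frac{\|\chi^{(k)}\|_\infty}{a^k\,k!\,W_k}<\infty\qquad\text{for every }a>0.$$

As $W_kW_l\le W_{k+l}$, the numbers $\zeta_j:=\sup_\nu\|\partial^\nu Z_j\|_\infty/(|\nu|!\,W_{|\nu|})\ge1$ are finite. For $A_j:=\varepsilon2^{-j}/\zeta_j$, we get $Z\in C^W$, and (12) gives the divergence.

Finally, summing (3) bounds $\kappa\Sigma_p(x^*)$ by the optimal cost plus $S(x^a)-S(x^b)$. This is bounded in $N$, which contradicts the estimates above. Powers $p<2$ are also excluded, since the distances are bounded. ∎

Along these optimal trajectories, the integral of $\operatorname{dist}^2(x^*(t),\mathcal M)$ tends to $1$. The continuous-time turnpike estimate thus holds while its sampled version diverges.

**Remark 7.** Higher-order holds do not remove the lower bounds. Suppose that on each sampling interval the input is taken from a family of $\mathbb U$-valued $\Lambda$-Lipschitz functions containing the constants, such as polynomials of bounded degree. Lemma 5 is unaffected. Lemma 4 remains true for $\eta\le\min\{\frac1{12},\frac1{128\Lambda}\}$, with the following change in (c).

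Consider a passage with $\delta_i\le8\eta$ and no sampling instant in its core. If it spends time at least $8\delta_i$ in the core, then $v\le\frac12$ there for a time of at least $4\delta_i$, so $\int_{I_i}\Pi\,dt\ge4\delta_ia_i^2\ge d_i/2$. Otherwise, the input varies by at most $8\delta_i\Lambda\le\frac12$ in the core, so $\int_{I_i}\Pi\,dt\ge\varepsilon\delta_i^2/8\ge d_i/2$. These passages contribute at most $2\eta$, and the rest contribute at least $1-3\eta-\frac14\ge\frac12$.

## 4. Dissipativity and turnpike via exact sampling

In this section, we prove the matching upper bounds for general systems (1). The task is to estimate $\|g(x)\|$ by the dissipation in the following step. For quasianalytic systems, we use two published results.

- If $C^W$ is quasianalytic, then the expansion of the real field by all $C^W$ functions, restricted to compact boxes, is o-minimal and polynomially bounded [12].
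- In such a structure, a definable function $\omega:(0,\infty)\to[0,\infty)$ either vanishes near $0$ or satisfies $\omega(\eta)/\eta^a\to c$ as $\eta\to0$, for some $a\in\mathbb R$ and $c>0$ [13].

Here, *definable* means described by a first-order formula in these functions and the operations of the ordered field. In particular, finite suprema over definable families are definable.

**Lemma 8.** *Let $C^W$ be quasianalytic, let $\Theta$ be a compact box, and let $F$ be a vector-valued $C^W$ map on a neighborhood of $[0,1]\times\Theta$. Then there is $\kappa>0$ with*

$$\int_0^1\|F(\sigma,\vartheta)\|^2d\sigma\ge\kappa\max_{\sigma\in[0,1]}\|F(\sigma,\vartheta)\|^2\qquad\text{for all }\vartheta\in\Theta.$$

*Proof.* Write $F_\vartheta:=F(\cdot,\vartheta)$. With $\sup\emptyset:=0$, the function

$$\omega(\eta):=\sup\big\{\|F_\vartheta'\|_\infty\ \big|\ \vartheta\in\Theta,\ \|F_\vartheta\|_\infty\le\eta\big\}$$

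is bounded and definable. The Landau–Kolmogorov inequality on $[0,1]$,

$$\|F_\vartheta'\|_\infty\le C_k\|F_\vartheta\|_\infty^{1-1/k}\|F_\vartheta\|_{C^k}^{1/k},$$

and compactness of $\Theta$ give $\omega(\eta)=O(\eta^{1-1/k})$ for every $k\ge2$. So either $\omega$ vanishes near $0$, or its exponent satisfies $a\ge1$. In both cases there is $L\ge1$ with $\omega(\eta)\le L\eta$ for all $\eta>0$. This means

$$\|F_\vartheta'\|_\infty\le L\|F_\vartheta\|_\infty\qquad\text{for all }\vartheta\in\Theta.$$

Consequently, $\|F_\vartheta(\sigma)\|\ge\frac12\|F_\vartheta\|_\infty$ on an interval of length $1/(2L)$ adjacent to a maximum point. The claim follows with $\kappa=1/(8L)$. ∎

**Theorem 9.** *Let $p=p_s$ if (1) has Hölder regularity $s\ge2$, and let $p=2$ if (1) belongs to a quasianalytic class $C^W$. For every compact $K\subset\mathbb R^n$, there is $\kappa>0$ such that*

$$D_h(x,u)\ge\kappa\,h\,\|g(x)\|^p\qquad\text{for all }x\in K,\ u\in\mathbb U,\ h\in(0,1].\tag{13}$$

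*In particular, under items 1 and 2 of Assumption 2, (SD-OCP) is strictly dissipative with power $p$ and storage function $H$.*

*Proof.* First let the system have Hölder regularity $s=r+\beta$, and put $z(t):=g(\varphi(t;x,u))$. The $r$-th Lie derivative of $g$ along $f$ belongs to $\mathrm{Lip}^\beta$, and $\varphi([0,1]\times K\times\mathbb U)$ is compact. So there is $L>0$, independent of $(x,u)$, such that the Taylor polynomial $P$ of $z$ of degree $r$ at $0$ satisfies $\|z(t)-P(t)\|\le Lt^s$ on $[0,1]$.

By scaling and equivalence of norms on polynomials, there is $c_r>0$ with $\|P\|_{L^2(0,T)}\ge2c_r\sqrt T\,\|P(0)\|$ for all $T>0$. For $T\le h$, this gives

$$D_h(x,u)^{1/2}\ge\sqrt T\,\big(2c_r\|g(x)\|-LT^s\big).$$

With $T:=\min\{h,(c_r\|g(x)\|/L)^{1/s}\}$, we obtain $D_h(x,u)\ge c_r^2T\|g(x)\|^2$. Since $h\le1$ and $g$ is bounded on $K$, this implies (13).

In the quasianalytic case, enclose $K\times\mathbb U$ in a compact box $\Theta_0$ and regard $u$ as a constant additional state. For a small $h_0\in(0,1]$, the map

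$$F(\sigma,x,u,h):=g(\varphi(h\sigma;x,u))$$

is of class $C^W$ near $[0,1]\times\Theta_0\times[0,h_0]$. As $D_h=h\int_0^1\|F\|^2d\sigma$, Lemma 8 gives (13) for $h\le h_0$. For $h_0<h\le1$, use $D_h\ge D_{h_0}$ and replace $\kappa$ by $\kappa h_0$.

The last statement follows from (2), (13) and the error bound. ∎

**Theorem 10.** *Let $h\in(0,1]$ and let Assumption 2 hold. Then all optimal solutions satisfy the following, with constants independent of $N$.*

1. *If (1) has Hölder regularity $s\ge2$, then $\Sigma_p(x^*)\le CN^{1-p/p_s}$ for $0<p\le p_s$.*
2. *If (1) is of class $C^\infty$, then $\Sigma_p(x^*)\le C_p$ for every $p>2$, and $\Sigma_2(x^*)\le C_\delta N^\delta$ for every $\delta>0$.*
3. *If (1) belongs to a quasianalytic class, in particular if it is analytic, then $\Sigma_2(x^*)\le C$.*

*Proof.* We use the comparison control from the proof of [4, Theorem 15]. For all sufficiently large $N$, one can steer from $x^a$ to $\bar x$, rest there, and continue to $x^b$. The dissipation of this control does not depend on $N$, and it bounds that of every optimal control.

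Summing (13) and using the error bound, we find that $\Sigma_{p_s}(x^*)$ is bounded in case 1 and $\Sigma_2(x^*)$ is bounded in case 3. The finitely many remaining horizons are covered by compactness of $K$. For $p<p_s$, Hölder's inequality gives $\Sigma_p\le N^{1-p/p_s}\Sigma_{p_s}^{p/p_s}$. Case 2 follows from case 1 with arbitrarily large $s$. ∎

**Remark 11.** Theorems 6, 9 and 10 together solve Problem 1. They also separate two notions of turnpike. By Theorem 10, the number of samples at distance greater than $\delta$ from $\mathcal M$ is at most $C\delta^{-p_s}$. The measure turnpike property therefore survives exact sampling for every $s\ge2$, although the sum turnpike property with power $2$ may fail even for Gevrey systems.

## 5. Examples

Both examples in [4] have polynomial $f$ and $g$, so their exact sampled-data models satisfy (13) with $p=2$. In continuous time, the dissipation rate is exactly $\|g(x)\|^2$. One might thus expect the best constant $\kappa$ in (13) to approach $1$ for small step sizes. Two examples show that this is not so. In both, $n\ge2$, $H=\frac12\|x\|^2$, $B=e_1$, $R=e_ne_n^\top$, $\mathbb U=[-1,1]$, and $K$ is a compact neighborhood of the origin. Subscripts now denote components.

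*Example 1:* Let $J_{i+1,i}=-J_{i,i+1}=1$, with all other entries zero, and let $z(t):=x_n(t)$. The linear map $(x,u)\mapsto(z(0),\dots,z^{(n)}(0))$ is triangular and invertible. Given a polynomial $P$ of degree at most $n$ and a sufficiently small $a>0$, we can therefore choose $(x,u)\in K\times\mathbb U$, depending on $h$, such that

$$z(h\sigma)=ah^n\big(P(\sigma)+O(h)\big),\qquad\sigma\in[0,1].$$

Expansion in Legendre polynomials shows that the minimum of $\int_0^1P^2$ subject to $P(0)=1$ is $(n+1)^{-2}$. Hence $\kappa\le(n+1)^{-2}$, even if (13) is required only for small $h$.

*Example 2:* Let $J_{i+1,i}(x)=-J_{i,i+1}(x)=x_i$, with all other entries zero. This gives a truncated shell model of the type studied in [15], with equal coupling coefficients:

$$\dot x_1=u-x_1x_2,\qquad\dot x_i=x_{i-1}^2-x_ix_{i+1}\quad(1<i<n),\qquad\dot x_n=x_{n-1}^2-x_n.$$

Consider the solution with $u=1$ and $x(0)=0$. Induction and variation of constants give $x_i(t)=c_it^{2^i-1}(1+O(t))$ with $c_i>0$. For the step starting at $x(-h)$, we obtain

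$$\lim_{h\to0}\frac{D_h(x(-h),1)}{h\,\|g(x(-h))\|^2}=\frac1{2^{n+1}-1}.$$

Already for quadratic vector fields, the constant in (13) can thus be exponentially small in the dimension, however fast the sampling.

## 6. Conclusion

We determined how far the turnpike theorem of [4] extends from the DDR to the exact sampled-data model with the true supplied energy. Under Assumption 2, the quadratic estimates hold throughout a Denjoy–Carleman class exactly when the class is quasianalytic. For Hölder regularity $s\ge2$, the sharp power is $2+1/s$. In the counterexamples, no smaller step size, other storage function or hold of higher fixed order restores the quadratic bound.

These counterexamples are specially constructed and evolve on an invariant hypersurface, and we do not claim that their behavior is generic. The exact growth rate within a given Gevrey class remains open.
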